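# A Universally Truthful Reverse Auction for Accuracy Coverage with Asymptotically Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crowdsourcing platform that knows the accuracies of its workers must still hire a cheap set of them that meets the accuracy requirement of every task. Jiang, Niu, Xu, Yang and Xu gave a truthful greedy auction for this problem. Its ratio depends on the numerical values of the accuracies and can be linear in $k$, the largest number of tasks of one worker. We design a randomized polynomial-time auction with expected social cost at most $\ln k+3\ln\ln k+29$ times the optimum, for $k\ge3$ and arbitrary rational accuracies. For every outcome of its random choices, the auction is truthful, is individually rational and meets all requirements. We assume that only prices are reported strategically, that costs are positive, and that no worker is indispensable. The ratio is optimal up to an additive $O(\ln\ln k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even among algorithms that ignore incentives.

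*Keywords—crowdsourcing; reverse auction; universal truthfulness; covering integer program; randomized rounding*

## I. INTRODUCTION

Crowdsourced answers are unreliable, so a platform usually buys several answers to each question. In the mechanism $IMC^2$ of Jiang et al. [1], a truth discovery stage estimates the accuracy of each worker on each task. A reverse auction then selects workers whose accuracies add up to a prescribed amount on every task. Finding the cheapest such selection is the *Social Optimization Accuracy Coverage* (*SOAC*) problem.

The main theorem of [1] states that $IMC^2$ is computationally efficient, individually rational, truthful and $2\varepsilon H_\Omega$-approximate. Here $H_\Omega$ is a harmonic number, $\Omega$ is the total requirement divided by the minimum unit of accuracy, and $\varepsilon$ is the largest product of a worker's accuracy, number of tasks and bid.

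TABLE 1: A BAD INSTANCE FOR GREEDY SELECTION (EVERY REQUIREMENT IS 1)

| Worker | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Accuracy on $t_1$ | 0.9 | 1 | 1 | 0 | 0 |
| Accuracy on $t_2$ | 0.99 | 1 | 0 | 1 | 0 |
| Accuracy on $t_3$ | 0.999 | 1 | 0 | 0 | 1 |
| Cost | 0.01 | 1.2 | 1 | 1 | 1 |

Dependence on the numerical data is a known weakness of greedy selection [2]. In Table 1, repeatedly taking the lowest cost per unit of useful accuracy selects workers 1, 3, 4 and 5, although worker 2 alone suffices. If the pattern is continued to $k$ tasks, the greedy cost exceeds $k$ while the optimum stays at $1.2$.

Without incentives, rounding a linear program achieves the ratio $\ln k+O(\ln\ln k)$ [3]–[5]. The standard way to add incentives to such an algorithm [6] gives only truthfulness *in expectation*, which need not deter a worker who knows the platform's random choices. We seek a *universally truthful* auction, in which honest bidding is a dominant strategy even if all random choices are published first.

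There are three obstacles. First, rounding leaves some tasks uncovered. By raising its bid, a worker may change which tasks these are and be hired in the repair. We can remove this incentive by hiring every worker who would be hired at some higher bid, but then we pay for all these hypothetical repairs. Second, the number of relevant higher bids is not bounded in terms of $k$, so a union bound over them is too weak. Third, our relaxation can be solved only approximately, so even its fractional solution need not be monotone.

Our contributions are these.

- We give the *Universal Reverse Auction* (*URA*). When task sets and accuracies are known, costs are positive and no worker is indispensable, it is efficient, always feasible, individually rational and universally truthful. Its expected ratio is at most $\ln k+3\ln\ln k+29$ for $k\ge 3$ (Theorem 2). We know of no earlier universally truthful polynomial-time mechanism for *SOAC* with ratio $O(\log k)$.
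- We introduce a regularized relaxation and two repair rules. One rule can hire a given worker at only $O(\ln^2k)$ price levels, apart from a set of workers of small total cost. Under the other, the cost of the hypothetical repairs forms a geometric series over the price levels.

Unlike the auction of [1], *URA* is randomized and its cost bound holds in expectation. We do not obtain a deterministic mechanism with this ratio.

Section II fixes the model. Sections III and IV construct and round a fractional assignment. Section V gives the auction, and Section VI proves its properties. Sections VII and VIII compare it with earlier work, and Section IX concludes.

## II. SYSTEM MODEL

### A. Reverse Auction Model

There are workers $W=\{1,\dots,n\}$ and tasks $t_1,\dots,t_m$. Task $t_j$ has requirement $\Theta^j>0$. Worker $i$ offers a task set $T_i$, has a private cost $c_i>0$ and bids a price $b_i>0$. Its accuracy on $t_j$ is $A_i^j\ge0$, with $A_i^j=0$ if $t_j\notin T_i$. All numbers are rational and written in binary. Put
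$$k=\max\{3,\ \max_i|T_i|\},\qquad W^j=\{i:A_i^j>0\}.$$

As in [1], only the price is strategic. The accuracies may come from any procedure that does not read the prices, such as the truth discovery stage of [1].

A set $S$ *covers* $t_j$ if $\sum_{i\in S}A_i^j\ge\Theta^j$. A *cover of $t_j$* is a subset of $W^j$ that covers it. *SOAC* asks for a set that covers all tasks and minimizes the social cost $c(S)=\sum_{i\in S}c_i$. We denote the minimum by $OPT(c)$.

A winner paid $p_i$ has utility $p_i-c_i$, and a loser has utility zero. We assume that *no worker is indispensable*: $W\setminus\{i\}$ covers all tasks for every $i$. Without this standard assumption, some worker's critical payment is infinite.

### B. Parameters and Price Levels

We use
$$\alpha=\lceil\ln k+3\ln\ln k\rceil+14,\qquad \kappa=\frac1{k\alpha},\qquad K=k^3\alpha^9,\qquad \zeta=\frac1{2nmk^2\alpha^2}.$$
Since $16\le\alpha\le16\ln k$ and $100\cdot16^3<e^{14}$,
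$$e^\alpha\ge100\,k\alpha^3. \tag{1}$$

A *level* is a number $(1+1/\alpha)^h$ with $h\in\mathbb Z$. A *level profile* $\beta$ assigns a level to every worker, and $\beta(S)=\sum_{i\in S}\beta_i$. Let $w_j(\beta)$ be the cost of a cheapest cover of $t_j$. The union of these covers is feasible, and each worker of an optimal solution serves at most $k$ tasks. Hence
$$OPT(\beta)\le\sum_jw_j(\beta)\le k\cdot OPT(\beta). \tag{2}$$

We use the approximation scheme for minimum knapsack [8]. Given nonnegative costs and $\delta\in(0,1]$, it deterministically finds a cover of one task within a factor $1+\delta$ of the cheapest, in time polynomial in the input length and $1/\delta$. With $\delta=1$ it gives a cover $O_j$ of cost $\hat w_j\in[w_j,2w_j]$. Define
$$U=\sum_j\hat w_j,\qquad \omega_j=\hat w_j+U/m.$$
These quantities depend on $\beta$. By (2),
$$OPT(\beta)\le U\le2k\cdot OPT(\beta),\qquad \sum_j\omega_j\le4k\cdot OPT(\beta). \tag{3}$$

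### C. Desirable Properties

The mechanism draws a random *seed* independently of the costs. We require the following.

- **Computational efficiency:** Winners and payments are computed in polynomial time.
- **Feasibility:** For every seed, the winners cover all tasks.
- **Individual rationality:** For every seed, an honest worker has nonnegative utility.
- **Universal truthfulness:** For every seed and all bids of the others, bidding $c_i$ maximizes the utility of worker $i$.
- **Approximation:** Under honest bids, the expected social cost is at most a stated factor times $OPT(c)$.

## III. FRACTIONAL ASSIGNMENT

Fix a level profile $\beta$ throughout Sections III and IV.

### A. A Regularized Relaxation

Let $P_j\subseteq[0,1]^n$ be the convex hull of the indicator vectors of the covers of $t_j$, and let $P=P_1\times\dots\times P_m$. For $x=(x^1,\dots,x^m)\in P$, define
$$z_i(x)=\max_jx_i^j+\kappa\sum_j\Big(x_i^j+(x_i^j)^2\Big),\qquad \Phi_\beta(x)=\sum_i\beta_iz_i(x).$$
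The linear term keeps a task from relying on very expensive workers. The quadratic term makes the solution stable when a cheap worker changes its bid.

A worker has at most $k$ nonzero coordinates, so $z_i(x)\le1+2/\alpha\le2$. Evaluating $\Phi_\beta$ at an optimal integral solution gives
$$\Phi^*_\beta:=\min_{x\in P}\Phi_\beta(x)\le(1+2/\alpha)\,OPT(\beta). \tag{4}$$

### B. Solving the Relaxation

**Lemma 1.** *There is a polynomially bounded integer $D$, depending only on $n,m,k$, and a deterministic polynomial-time algorithm that computes $x=x(\beta)\in P$ such that:*

*(a) $\Phi_\beta(x)\le\Phi_\beta^*+\zeta\,OPT(\beta)$;*

*(b) every coordinate of $x$ is a multiple of $1/D$;*

*(c) $x_i^j=0$ whenever $\beta_i>2U$.*

*Proof:* Let $W'=\{i:\beta_i\le2U\}$, which contains every $O_j$. Define $P'$ like $P$, using only covers inside $W'$.

We first show that the minimum over $P'$ is still $\Phi_\beta^*$. Given $x\in P$, write each $x^j$ as a distribution on covers, and replace every cover not contained in $W'$ by $O_j$. For each task, the replaced probability is at most $Z=\sum_{i\notin W'}z_i(x)$. Removing the workers outside $W'$ saves at least $2UZ$. Each $z_i$ is nondecreasing and 2-Lipschitz in each coordinate, so the contribution of the other workers rises by at most $2Z\sum_j\hat w_j=2UZ$.

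We now smooth the objective as in [9] and apply the Frank–Wolfe method with an inexact oracle [10]. Put $\mu=\zeta/(16nk)$ and $B=\beta(W')\le4nk\,OPT(\beta)$. For $v\in\mathbb R^m$, let
$$g(v)=\max\Big\{y\cdot v-\tfrac\mu2\|y\|_2^2\ :\ y\ge0,\ \sum_jy_j=1\Big\}.$$
This function is convex, and $\max_jv_j-\mu/2\le g(v)\le\max_jv_j$. Its gradient is the Euclidean projection of $v/\mu$ onto the simplex, which is $(1/\mu)$-Lipschitz and exactly computable in polynomial time.

Define $f$ on $P'$ by replacing the maximum in $z_i$ by $g$ for each $i\in W'$. Then $\Phi_\beta-\mu B/2\le f\le\Phi_\beta$. For $x,s\in P'$ and $\rho\in[0,1]$,
$$f(x+\rho(s-x))\le f(x)+\rho\nabla f(x)\cdot(s-x)+\rho^2\Gamma,\qquad\Gamma=kB/\mu.$$
The gradient is nonnegative, and $\nabla f(x)\cdot s\le(1+3\kappa k)B\le2B$. Thus $m$ knapsack calls with $\delta=\mu$ find a 0–1 point of $P'$ that minimizes $\nabla f(x)\cdot s$ up to an additive $2\mu B$.

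Start from the point $x_0$ given by the covers $O_j$. Let $s_h$ be the point found at $x_h$, and set $x_{h+1}=x_h+\rho_h(s_h-x_h)$ with $\rho_h=2/(h+2)$. By convexity, the gaps $E_h=f(x_h)-\min_{P'}f$ satisfy
$$E_{h+1}\le(1-\rho_h)E_h+2\rho_h\mu B+\rho_h^2\Gamma.$$
Induction gives $E_h\le2\mu B+4\Gamma/(h+2)$ for $h\ge1$. After $N=4k/\mu^2$ steps,
$$\Phi_\beta(x_N)-\Phi^*_\beta\le4\mu B\le\zeta\,OPT(\beta).$$
Finally, $x_N=\sum_{h<N}(h+1)s_h/D$ with $D=N(N+1)/2$. ∎

### C. Residual Requirements

Let $x=x(\beta)$ and $F_j=\{i:x_i^j\ge1/\alpha\}$. Call $t_j$ *open* if $F_j$ does not cover it. For an open task, put
$$r_j=\Theta^j-\sum_{i\in F_j}A_i^j,\qquad a_i^j=\min\{A_i^j/r_j,\,1\}\quad(i\in W^j\setminus F_j).$$
For $Q\subseteq W^j\setminus F_j$,
$$F_j\cup Q\text{ covers }t_j\iff\sum_{i\in Q}a_i^j\ge1. \tag{5}$$
Write $\operatorname{mass}_j(Q)=\sum_{i\in Q}a_i^jx_i^j$. The *cheap* and *middle* workers of an open task are
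$$C_j=\{i\in W^j\setminus F_j:\beta_i\le\omega_j/K\},\qquad M_j=\{i\in W^j\setminus F_j:\omega_j/K<\beta_i\le K\omega_j\}.$$

**Lemma 2.** *Every open task satisfies $\operatorname{mass}_j(C_j)+\operatorname{mass}_j(M_j)\ge1-1/\alpha$.*

*Proof:* Apply (5) to $S\setminus F_j$ for each cover $S$ and average. This gives the knapsack-cover inequality [11] $\operatorname{mass}_j(W^j\setminus F_j)\ge1$.

Replacing $x^j$ by the indicator of $O_j$ changes $\Phi_\beta$ by at most $(1+2\kappa)\hat w_j-\kappa\sum_i\beta_ix_i^j$. By Lemma 1(a) and (3), the change is at least $-\zeta\,OPT(\beta)\ge-U/m$. Hence $\sum_i\beta_ix_i^j\le2k\alpha\,\omega_j$. The workers with $\beta_i>K\omega_j$ therefore have mass at most $2k\alpha/K\le1/\alpha$. ∎

## IV. ROUNDING THE ASSIGNMENT

The seed consists of independent numbers $\tau_1,\dots,\tau_n,\sigma$, each uniform on $\{1/D,2/D,\dots,1\}$. For each task, let $\prec_j$ order $W^j$ by nonincreasing accuracy, with ties broken by index. This order does not depend on the bids.

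Algorithm 1, *Sample And Repair* (*SAR*), samples workers and then repairs each uncovered task separately.

---

**Algorithm 1: SAR**

**Input:** level profile $\beta$, seed $(\tau,\sigma)$

**Output:** a set of workers

1. Compute $x=x(\beta)$ and set $R\leftarrow\{i:\tau_i\le\alpha\max_jx_i^j\}$.
2. For each task $t_j$, define $Q_j$ by the first case that applies.
   - If $R$ covers $t_j$, set $Q_j\leftarrow\varnothing$.
   - *(Cheap rule)* If $\operatorname{mass}_j(C_j)\ge2/\alpha$, let $Q_j$ be the shortest prefix of $C_j$, in the order $\prec_j$, such that $R\cup Q_j$ covers $t_j$.
   - *(Middle rule)* Otherwise, give the workers of $M_j$, in the order $\prec_j$, consecutive left-open, right-closed intervals of lengths $3x_i^j$, starting at 0. Let $Q_j$ consist of the workers whose interval contains one of $\sigma,\sigma+1,\sigma+2,\dots$.
3. Return $R\cup\bigcup_jQ_j$.

---

Since $F_j\subseteq R$, a task that needs repair is open, so the sets used in step 2 are defined. The middle rule is a form of the bucketing argument of Carr et al. [11].

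**Lemma 3.** *For every seed, SAR returns a set that covers all tasks. Every returned worker $i$ satisfies $\beta_i\le4m\,\beta(W\setminus\{i\})$.*

*Proof:* Under the cheap rule, $\sum_{i\in C_j}a_i^j\ge\alpha\operatorname{mass}_j(C_j)\ge2$, because $x_i^j<1/\alpha$ outside $F_j$. So the required prefix exists by (5).

Under the middle rule, Lemma 2 gives $\operatorname{mass}_j(M_j)\ge1-3/\alpha$. Let $\varphi$ equal $a_i^j$ on the interval of worker $i$, and 0 beyond the last interval. Then $\varphi$ is nonincreasing and at most 1. Each interval is shorter than 1, so
$$\sum_{i\in Q_j}a_i^j=\sum_{h\ge0}\varphi(\sigma+h)\ge\int_\sigma^\infty\varphi\ge3(1-3/\alpha)-1\ge1.$$
Thus $t_j$ is covered, again by (5).

A returned worker is cheap for some task or has a positive coordinate in $x$. In both cases $\beta_i\le2U$. As $i$ is not indispensable, $w_j\le\beta(W\setminus\{i\})$ for all $j$, and so $U\le2m\,\beta(W\setminus\{i\})$. ∎

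**Lemma 4.** *Let $t_j$ be open.*

*(a) The middle rule selects a worker $i\in M_j$ for $t_j$ with probability at most $3\alpha e^{1-\alpha}x_i^j$.*

*(b) If $i\in C_j$ has $q$ predecessors in $C_j$, the cheap rule selects it for $t_j$ with probability at most $e^{-q/8}$.*

*Proof:* We drop the superscript $j$. For $l\in W^j\setminus F_j$, let $I_l$ indicate that $\tau_l\le\alpha x_l$. These variables are independent, and $I_l=1$ implies $l\in R$. Since $\alpha$ is an integer, Lemma 1(b) gives $\mathbb E I_l=\alpha x_l$.

(a) The sum $Y=\sum_la_lI_l$ has mean at least $\alpha$, by the knapsack-cover inequality. If $R$ does not cover $t_j$, then $Y<1$. Using $\alpha^{-a}\le1-a(1-1/\alpha)$ for $a\in[0,1]$,
$$\Pr[Y<1]\le\alpha\,\mathbb E[\alpha^{-Y}]\le\alpha\exp\big(-(1-1/\alpha)\mathbb EY\big)\le\alpha e^{1-\alpha}.$$
The interval of $i$ is hit with probability $3x_i$. This event depends only on $\sigma$, so it is independent of $R$.

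(b) We may assume $\operatorname{mass}_j(C_j)\ge2/\alpha$. Let $s$ be the sum of $a_l$ over the predecessors of $i$ in $C_j$. Let $Y'$ be the sum of $a_lI_l$ over the rest of $C_j$.

If $i$ is selected, then $R$ together with the predecessors does not cover $t_j$, so $s+Y'<1$. We may therefore assume $s<1$, which gives $qa_i\le s<1$. Also $\mathbb EY'\ge2-s\ge1$, so selection implies $Y'<1-s\le\mathbb EY'/2$. The summands of $Y'$ lie in $[0,a_i]$. By the Chernoff bound, the probability is at most $\exp(-\mathbb EY'/(8a_i))\le e^{-q/8}$. ∎

## V. REVERSE AUCTION DESIGN

We first recall the limit on any efficient auction.

**Theorem 1** (consequence of Trevisan [7])**.** *There is a constant $C$ such that, for every sufficiently large fixed $k$, no randomized polynomial-time algorithm that always returns a feasible set has expected ratio at most $\ln k-C\ln\ln k$ for SOAC, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

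*Proof:* Trevisan shows that set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$. Set cover is *SOAC* with accuracies in $\{0,1\}$ and unit requirements. Duplicating every set ensures that no worker is indispensable. By Markov's inequality and repetition, an expected ratio $\rho$ gives the ratio $\rho+1$ with high probability. ∎

*SAR* need not be monotone. Algorithm 2 therefore lets a worker win if *SAR* would select it at its own level or at any higher one. All runs use the same seed. We write $(\lambda,\beta_{-i})$ for $\beta$ with the entry of $i$ replaced by $\lambda$.

---

**Algorithm 2: URA**

**Input:** accuracies, requirements, bids $b$

**Output:** winner set $S$, payments $\mathbf p$

1. Draw the seed. Let $\beta_i$ be the smallest level that is at least $b_i$.

*// Winner selection phase*

2. For each $i$, let $L_i$ be the set of levels $\lambda\in[\beta_i,\ 4m\,\beta(W\setminus\{i\})]$ for which *SAR* returns $i$ on the profile $(\lambda,\beta_{-i})$.
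3. Set $S\leftarrow\{i:L_i\ne\varnothing\}$.

*// Payment determination phase*

4. Set $p_i\leftarrow\max L_i$ for $i\in S$, and $p_i\leftarrow0$ otherwise.

---

## VI. MECHANISM ANALYSIS

We verify the properties of Section II-C in turn.

**Lemma 5.** *URA is computationally efficient and feasible.*

*Proof:* Since $\ln(1+1/\alpha)\ge1/(\alpha+1)$, step 2 examines at most
$$1+(\alpha+1)\ln\big(4mn\max_l\beta_l/\min_l\beta_l\big)$$
levels per worker. This number and the bit lengths of these levels are polynomial in the input length. Each run of *SAR* takes polynomial time by Lemma 1.

By Lemma 3, every worker returned by *SAR* on $\beta$ has $\beta_i\in L_i$, and these workers cover all tasks. ∎

**Lemma 6.** *For every seed, URA is individually rational and truthful.*

*Proof:* We use the usual critical-value argument [12]. Fix the seed and the other bids. Let $\theta_i$ be the largest level $\lambda$ such that *SAR* returns $i$ on $(\lambda,\beta_{-i})$, or 0 if there is none. By Lemma 3, $\theta_i$ is well defined and at most $4m\,\beta(W\setminus\{i\})$. It does not depend on $b_i$.

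Worker $i$ wins exactly when $\beta_i\le\theta_i$, which is equivalent to $b_i\le\theta_i$. It is then paid $\theta_i$. So every bid yields utility $0$ or $\theta_i-c_i$, and the bid $c_i$ yields the larger of the two. ∎

It remains to bound the cost. From now on, $\beta$ is the level profile of the true costs. We write $x=x(\beta)$, $OPT=OPT(\beta)$, $w_j=w_j(\beta)$ and $\omega_j=\omega_j(\beta)$.

Call worker $i$ *essential for $t_j$* if every cover of $t_j$ that avoids $i$ costs more than $kw_j$ under $\beta$. Call $i$ *exceptional* if it is essential for some task or $\beta_i\le OPT/n$. All other workers are *ordinary*. These notions are used only in the analysis.

**Lemma 7.** *The exceptional workers have total $\beta$-cost at most $3\,OPT$.*

*Proof:* Let $O$ be optimal for $\beta$. The workers in $O$ and those with $\beta_i\le OPT/n$ together cost at most $2\,OPT$.

Suppose that a worker outside $O$ is essential for $t_j$. Then $\beta(O\cap W^j)>kw_j$. All workers essential for $t_j$ lie in every cheapest cover of $t_j$, so together they cost at most $w_j<\beta(O\cap W^j)/k$. The sum over such tasks is at most $OPT$. ∎

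The next lemma compares the actual profile with the profiles examined for an ordinary worker. Put
$$\bar z_i=z_i(x)+\frac{OPT}{n\alpha\beta_i}.$$
By (4) and Lemma 1(a),
$$\sum_i\beta_i\bar z_i\le(1+4/\alpha)\,OPT. \tag{6}$$

**Lemma 8.** *Let $i$ be ordinary and let $\lambda\ge\beta_i$ be a level. Put $\beta'=(\lambda,\beta_{-i})$ and $y=x(\beta')$. Then:*

*(a) $\omega_j/2\le\omega_j(\beta')\le2k\omega_j$ for all $j$;*

*(b) $z_i(y)\le\bar z_i$;*

*(c) $\sum_l\sum_j\beta_l(x_l^j-y_l^j)^2\le8k\alpha\lambda$.*

*Proof:* Since $i$ is not essential for any task, $w_j\le w_j(\beta')\le kw_j$. Hence $\hat w_j(\beta)/2\le\hat w_j(\beta')\le2k\,\hat w_j(\beta)$ for all $j$, which gives (a).

By (2), we also have $OPT(\beta')\le k^2\,OPT$. So the two optimization errors add up to at most
$$\eta:=\zeta\,OPT+\zeta\,OPT(\beta')\le\frac{OPT}{n\alpha^2}\le\beta_i\le\lambda.$$

If $\lambda=\beta_i$, then $y=x$, and (b) and (c) are immediate. Otherwise $\lambda-\beta_i\ge\beta_i/\alpha$. By Lemma 1(a),
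$$\Phi_\beta(x)\le\Phi_\beta(y)+\zeta\,OPT,\qquad\Phi_{\beta'}(y)\le\Phi_{\beta'}(x)+\zeta\,OPT(\beta').$$
Add these inequalities and use $\Phi_{\beta'}=\Phi_\beta+(\lambda-\beta_i)z_i$. The result is $(\lambda-\beta_i)(z_i(y)-z_i(x))\le\eta$, which gives (b).

Let $\Delta$ be the left side of (c). The maximum and linear terms of $\Phi_\beta$ are convex, and the quadratic term gives
$$\Phi_\beta(x)-\zeta\,OPT\le\Phi_\beta\Big(\frac{x+y}2\Big)\le\frac{\Phi_\beta(x)+\Phi_\beta(y)}2-\frac\kappa4\Delta.$$
Since $z_i(x)\le2$,
$$\Phi_\beta(y)\le\Phi_{\beta'}(y)\le\Phi_\beta(x)+2\lambda+\zeta\,OPT(\beta').$$
Together these give $\kappa\Delta/4\le\lambda+\eta\le2\lambda$, which is (c). ∎

Let $H=\{l:z_l(x)\ge1/(\alpha+1)\}$. By a *run of $i$* we mean a run of *SAR* on $(\lambda,\beta_{-i})$ for a level $\lambda\ge\beta_i$. Every ordinary winner belongs to at least one of three sets:

- $S_1$, the ordinary workers that lie in $H$ or belong to $R$ in one of their runs;
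- $S_2$, the ordinary workers selected by the middle rule in one of their runs;
- $S_3$, the ordinary workers outside $H$ selected by the cheap rule in one of their runs.

**Lemma 9.** *$\mathbb E\,\beta(S_1)\le(\alpha+6)\,OPT$ and $\mathbb E\,\beta(S_2)\le2\,OPT$.*

*Proof:* Let $i$ be ordinary. All its runs use the same $\tau_i$. By Lemma 8(b), membership in $R$ in any of them implies $\tau_i\le\alpha\bar z_i$, which has probability at most $\alpha\bar z_i$. If $i\in H$, then $(\alpha+1)\bar z_i\ge1$. In either case $\Pr[i\in S_1]\le(\alpha+1)\bar z_i$, and (6) gives the first bound.

Suppose that $i$ is a middle worker of $t_j$ in its run at level $\lambda$. By Lemma 8(a),
$$\omega_j/(2K)<\lambda\le2kK\omega_j.$$
Inequality (1) gives $4kK^2=4k^7\alpha^{18}\le e^{7\alpha}$. So this range contains at most $1+7\alpha(\alpha+1)\le8\alpha^2$ levels. Take a union bound over these levels and the at most $k$ tasks of $i$. Lemmas 4(a) and 8(b), together with (1), give
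$$\Pr[i\in S_2]\le k\cdot8\alpha^2\cdot3\alpha e^{1-\alpha}\,\bar z_i\le\bar z_i.$$
Now apply (6). ∎

For the cheap rule, the number of levels is not bounded in terms of $k$. We instead fix a level and sum over the workers.

**Lemma 10.** *$\mathbb E\,\beta(S_3)\le OPT$.*

*Proof:* Fix a task $t_j$ and a level $\lambda$. Let
$$G=\{l\in W^j\setminus H:\beta_l\le\lambda\},\qquad d_i=\beta(\{l\in G:l\prec_ji\})\quad(i\in G).$$
For an ordinary $i\in G$, let $\pi_i$ be the probability that the cheap rule selects $i$ for $t_j$ in its run at level $\lambda$. Put $\pi_i=0$ for exceptional $i$.

Suppose $\pi_i>0$. Write $\beta'=(\lambda,\beta_{-i})$ and $y=x(\beta')$, and let $F_j'$ and $C_j'$ be the sets of that run. Since $i\in C_j'$, Lemma 8(a) gives
$$\lambda\le\omega_j(\beta')/K\le2k\omega_j/K. \tag{7}$$
Every predecessor $l$ of $i$ in $G$ has $\beta'_l=\beta_l\le\lambda$, so it belongs to $F_j'\cup C_j'$. If it belongs to $F_j'$, then, because $l\notin H$,
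$$y_l^j-x_l^j>\frac1\alpha-\frac1{\alpha+1}\ge\frac1{2\alpha^2}.$$
By Lemma 8(c), these predecessors have total cost at most $\Lambda\lambda$, where $\Lambda=32k\alpha^5$. Each remaining predecessor costs at most $\lambda$. Hence $i$ has at least $d_i/\lambda-\Lambda$ predecessors in $C_j'$, and Lemma 4(b) yields
$$\pi_i\le\psi(d_i),\qquad\text{where }\psi(u)=\min\{1,\ e^{-(u/\lambda-\Lambda)/8}\}.$$

The intervals $[d_i,d_i+\beta_i)$, for $i\in G$, are disjoint and have length at most $\lambda$. As $\psi$ is nonincreasing,
$$\sum_{i\in G}\beta_i\pi_i\le\int_0^\infty\psi(u-\lambda)\,du=(\Lambda+9)\lambda. \tag{8}$$

By a union bound, $\mathbb E\,\beta(S_3)$ is at most the sum of (8) over all tasks and all levels $\lambda\le2k\omega_j/K$, as required by (7). The levels not exceeding a number $X$ sum to at most $(\alpha+1)X$. Using (3),
$$\mathbb E\,\beta(S_3)\le(\Lambda+9)(\alpha+1)\frac{2k}K\sum_j\omega_j\le\frac{33k\alpha^5\cdot2\alpha\cdot8k^2}{k^3\alpha^9}\,OPT=\frac{528}{\alpha^3}\,OPT\le OPT.$$
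∎

**Lemma 11.** *Under honest bids, $\mathbb E\,c(S)\le(\alpha+14)\,OPT(c)$.*

*Proof:* Lemmas 7, 9 and 10 give $\mathbb E\,\beta(S)\le(\alpha+12)\,OPT(\beta)$. Since $c_i\le\beta_i\le(1+1/\alpha)c_i$,
$$\mathbb E\,c(S)\le(\alpha+12)(1+1/\alpha)\,OPT(c)\le(\alpha+14)\,OPT(c).$$
∎

Combining Lemmas 5, 6 and 11 gives the main result.

**Theorem 2.** *Consider SOAC with known task sets, known rational accuracies and requirements, positive rational private costs, and no indispensable worker. Let $k=\max\{3,\max_i|T_i|\}$. URA runs in polynomial time. For every seed it is feasible, individually rational and truthful. Its expected social cost is at most*
$$(\ln k+3\ln\ln k+29)\,OPT(c).$$

## VII. PERFORMANCE COMPARISON

Table 2 compares worst-case guarantees. We report no simulations.

TABLE 2: GUARANTEES FOR *SOAC*

| Method | Incentive guarantee | Ratio |
|---|---|---|
| Jiang et al. [1] | deterministic, truthful | stated as $2\varepsilon H_\Omega$; above $k/1.2$ on the family of Table 1 |
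| Kolliopoulos and Young [3] | none | $O(\log k)$ |
| Chen, Harris and Srinivasan [4] | none | $\ln k+O(\ln\ln k)$ |
| Chekuri and Quanrud [5] | none | $\ln k+\ln\ln k+O(1)$ |
| *URA* | universally truthful | $\ln k+3\ln\ln k+29$, in expectation |
| Lower bound (Theorem 1) | none required | $\ln k-O(\ln\ln k)$ |

For a given $k$, our bound does not depend on $n$, $m$, the bids, the requirements or the precision of the accuracies. Its second-order coefficient is larger than that of the non-truthful algorithm of [5]. We have not optimized the additive constant or the running time, so the improvement over greedy selection is an asymptotic one.

## VIII. RELATED WORK

### A. Covering Integer Programs

*SOAC* is a covering integer program with 0–1 variables and at most $k$ nonzero entries per column. Dobson [2] analyzed the greedy algorithm and its dependence on the coefficients. Carr et al. [11] used knapsack-cover inequalities for approximation, and Kolliopoulos and Young [3] derived the ratio $O(\log k)$ from them. The leading constant was reduced to 1 in [4], [5].

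The closest algorithm to *SAR* is that of Chekuri and Quanrud [5]. It fixes the large variables, samples the others and repairs the violated constraints, following the alteration method of Srinivasan [13]. We take this outline from their work, together with the Chernoff estimate in Lemma 4(a). Their analysis concerns one cost vector. Our relaxation and repair rules are designed to control the repairs at all unilateral increases of a bid simultaneously.

### B. Truthful Mechanisms for Covering

Quality-aware crowdsourcing auctions such as [1], [14] obtain truthfulness from greedy selection. Briest, Krysta and Vöcking [15] developed monotone approximation schemes for single-parameter problems.

Lavi and Swamy [6] convert LP-based approximations into mechanisms that are truthful in expectation, and note that the method applies to single-parameter covering. Minooei and Swamy [16] extend it to multidimensional facility location. These constructions choose a lottery that depends on the bids, and they do not guarantee truthfulness for each seed. Dobzinski and Dughmi [17] showed, in another setting, that efficient universally truthful mechanisms can be strictly weaker than those truthful in expectation.

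Rounding a fractional solution that is monotone in the bids goes back to Archer et al. [18], and Lemma 8(b) is an approximate form of the standard exchange argument for this monotonicity. Lemma 8(c) uses the familiar fact that strongly convex regularization gives stability; see [19].

## IX. CONCLUSION

When only prices are private, costs are positive and no worker is indispensable, accuracy coverage has a universally truthful polynomial-time auction with expected ratio $\ln k+O(\ln\ln k)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, truthfulness for every seed therefore costs nothing in the leading term. We leave open whether a deterministic truthful polynomial-time auction can achieve $O(\log k)$, and whether the coefficient of $\ln\ln k$ can be reduced.

## REFERENCES

[1] L. Jiang, X. Niu, J. Xu, D. Yang and L. Xu, "Incentivizing the workers for truth discovery in crowdsourcing with copiers," arXiv preprint, February 2019.

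[2] G. Dobson, "Worst-case analysis of greedy heuristics for integer programming with nonnegative data," *Math. Oper. Res.*, vol. 7, 1982.

[3] S. G. Kolliopoulos and N. E. Young, "Approximation algorithms for covering/packing integer programs," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[4] A. Chen, D. G. Harris and A. Srinivasan, "Partial resampling to approximate covering integer programs," arXiv:1507.07402.

[5] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," *SODA*, 2019; arXiv:1807.11538.

[6] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, vol. 58, 2011.

[7] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *STOC*, 2001.

[8] G. V. Gens and E. V. Levner, "Computational complexity of approximation algorithms for combinatorial problems," *MFCS*, 1979.

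[9] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[10] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[11] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *SODA*, 2000.

[12] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[13] A. Srinivasan, "New approaches to covering and packing problems," *SODA*, 2001.

[14] H. Jin, L. Su, D. Chen, H. Guo, K. Nahrstedt and J. Xu, "Thanos: Incentive mechanism with quality awareness for mobile crowd sensing," *IEEE Trans. Mobile Comput.*, 2019.

[15] P. Briest, P. Krysta and B. Vöcking, "Approximation techniques for utilitarian mechanism design," *STOC*, 2005.

[16] H. Minooei and C. Swamy, "Truthful mechanism design for multidimensional covering problems," arXiv:1211.3201.

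[17] S. Dobzinski and S. Dughmi, "On the power of randomization in algorithmic mechanism design," *FOCS*, 2009.

[18] A. Archer, C. Papadimitriou, K. Talwar and É. Tardos, "An approximate truthful mechanism for combinatorial auctions with single parameter agents," *SODA*, 2003.

[19] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.
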